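# Deciding Well-Posedness of Polyhedral Convex Set Optimization Problems

Claude

*Autonomous unpublished manuscript*

**Abstract**
We determine how hard it is to decide whether a set optimization problem with linear data is well-posed. The graph of the objective map is a polytope, given as a projection of a rational system of linear inequalities. The ordering cone is rational, polyhedral, pointed and solid. For the lower set less relation, every such problem is well-posed. For the upper set less and set less relations in image dimension at least two, generalized well-posedness is $\Pi_3^{\rm P}$-complete and metric well-posedness is $\Pi_4^{\rm P}$-complete. Both lower bounds hold with five decision variables and polygons as values, the number of auxiliary variables being unrestricted. For interval-valued maps, the upper relation always gives a well-posed problem, while for the set less relation both notions are $\Pi_2^{\rm P}$-complete.

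**Keywords** Set order relation · Polyhedral convex set optimization · Well-posedness · Error bound · Polynomial hierarchy

**Mathematics Subject Classification (2020)** 49K40 · 90C29 · 90C60 · 68Q17

## 1 Introduction

A numerical method produces approximate solutions, and well-posedness guarantees that they are close to exact ones. Tikhonov's definition [23] has two standard extensions to problems with many solutions. Generalized well-posedness asks that every minimizing sequence have a subsequence converging to a solution. Metric well-posedness [2] asks only that the distance to the solution set tend to zero.

In set optimization, the values of the objective map are compared by a set order relation [9, 12]. Well-posedness for the lower relation $\le^l$ was introduced by Zhang et al. [28], and its metric version by Dhingra and Lalitha [5]; see [4, 8] for further work on approximate solutions. Vui, Anh and Wangkeeree [24] treated the lower, upper and set less relations $\le^l,\le^u,\le^s$ together. Their results take nearly the same form for all three. Their sufficient conditions [24, Theorems 2–4] assume that the solution set is compact, and their definitions also refer to this unknown set.

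This raises a question. *Can well-posedness be recognized from the data, and does the difficulty depend on the relation and on the notion?* We answer it for maps whose graph is a polytope. These are the set-valued counterparts of linear programs, and they have been studied extensively for $\le^l$ [13, 14]. The graph is given as a projection of a rational linear system, the cone is rational and polyhedral, and $q$ is the image dimension.

| Relation and dimension | Generalized well-posedness | Metric well-posedness |
|---|---|---|
| $\le^l$ for any $q$; $\le^u$ for $q=1$ | always holds | always holds |
| $\le^s$ for $q=1$ | $\Pi_2^{\rm P}$-complete | $\Pi_2^{\rm P}$-complete |
| $\le^u$ or $\le^s$ for $q\ge2$ | $\Pi_3^{\rm P}$-complete | $\Pi_4^{\rm P}$-complete |

The first row is an easy consequence of linear vector optimization, and the other two are our main results. The three relations thus behave very differently on linear data. In the last row, the weaker notion is strictly harder to recognize than the stronger one, unless the polynomial hierarchy collapses.

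We know of no earlier complexity classification of well-posedness in vector or set optimization. The closest results concern containment of projected polyhedra, which is coNP-complete [11], and multilevel linear programming [10, 21]. In the latter, each further level of the hierarchy comes from a further decision maker. Here the fourth level is reached by one minimization problem in five decision variables.

Several of our tools have precedents. The upper bounds use size estimates in the manner of Sontag [19], and the complexity of topological properties of sets given by circuits was studied in [3]. Polytopes with exponentially large planar shadows are known from [7, 16], and related constructions enumerate binary strings in [6, 22]. Linear descriptions of circuits [27], linearized products [15] and concave penalties for integrality [17] are standard. We combine them to store exponentially many criteria in one polygon while preserving all ties between values. This exactness is needed because ill-posedness is caused by ties.

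Section 2 fixes the setting. Section 3 characterizes well-posedness and proves the first row of the table and the upper bounds. Section 4 proves the matching lower bounds.

## 2 Preliminaries

An *instance* consists of rational descriptions of a nonempty polytope
$$P=\{(x,y,z)\in\mathbb R^n\times\mathbb R^q\times\mathbb R^d\mid Ax+By+Cz\le b\}$$
and of a pointed cone $K=\{y\in\mathbb R^q\mid Wy\ge0\}$ with nonempty interior. For $q=1$ we take $K=\mathbb R_+$. We call $x$ the decision variables and $z$ the auxiliary variables, and put
$$F(x):=\{y\mid (x,y,z)\in P\text{ for some }z\},\qquad M:=\{x\mid F(x)\ne\emptyset\}.$$
The set $M$ is a polytope. The map $F$ has compact convex values and is Lipschitz on $M$ in the Hausdorff distance [25]. Distances are taken in the maximum norm, and $e\in\operatorname{int}K$ is a fixed rational vector.

For nonempty $U,V\subset\mathbb R^q$,
$$U\le^lV\iff V\subset U+K,\qquad U\le^uV\iff U\subset V-K,$$
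and $U\le^sV$ means that both relations hold. For $\alpha\in\{l,u,s\}$ we consider
$$(\mathrm P_\alpha)\qquad \alpha\text{-Min}\,F(x)\quad\text{subject to }x\in M.$$
We write $x\preceq x'$ if $F(x)\le^\alpha F(x')$, and $x\prec x'$ if in addition $x'\not\preceq x$. The solution set, denoted by $\operatorname{Min}$, consists of those $x\in M$ for which no $x'\in M$ satisfies $x'\prec x$. It is nonempty because $\preceq$ is a closed preorder on a compact set. The level sets and approximate solution sets are
$$L(x,\varepsilon):=\{x'\in M\mid F(x')\le^\alpha F(x)+\varepsilon e\},\qquad S(\varepsilon):=\bigcup_{x\in\operatorname{Min}}L(x,\varepsilon).$$

**Definition 1** [24] A sequence $\{x_i\}$ is *generalized minimizing* if $x_i\in S(\varepsilon_i)$ for some nonnegative numbers $\varepsilon_i\to0$. Problem $(\mathrm P_\alpha)$ is

(a) *generalized well-posed* if every such sequence has a subsequence converging to a point of $\operatorname{Min}$;

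(b) *metrically well-posed* if $\sup\{d(x,\operatorname{Min})\mid x\in L(x_i,\varepsilon_i)\}\to0$ for all such $\{x_i\}$ and $\{\varepsilon_i\}$;

(c) *weak metrically well-posed* if $d(x_i,\operatorname{Min})\to0$ for every such sequence.

A decision problem belongs to $\Sigma_k^{\rm P}$ (respectively $\Pi_k^{\rm P}$) if it is defined by a polynomial-time predicate preceded by $k$ alternating quantifiers over strings of polynomial length, the first being $\exists$ (respectively $\forall$). Completeness refers to polynomial-time many-one reductions. Deciding the truth of a Boolean formula preceded by $k$ alternating quantifier blocks, starting with $\forall$, is $\Pi_k^{\rm P}$-complete. For $k=2$ the formula may be taken in conjunctive normal form [20, 26].

A *cell* is the solution set of finitely many linear inequalities, strict or not. A set has *height at most $h$* if it is a finite union of cells described by integers of bit length at most $h$. The numbers of cells and inequalities are not restricted. Finite unions, finite intersections and complements preserve this property.

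**Lemma 1** *There is a polynomial $p$ such that every $U\subset\mathbb R^N$ of height at most $h$ has the following properties.*

(i) *The closure and all coordinate projections of $U$ have height at most $p(N,h)$.*

(ii) *If $U\neq\emptyset$, then $U$ contains a rational point of bit size at most $p(N,h)$.*

(iii) *If $x\notin\overline U$ is rational of bit size at most $h$, then $d(x,U)>2^{-p(N,h)}$.*

*Proof* We may assume that $U$ is a nonempty cell. Its closure is obtained by making all inequalities nonstrict. Let $D$ be the coefficient matrix of the variables to be eliminated. By Motzkin's transposition theorem, the projection is described by the combinations of rows given by the extreme rays of $\{\mu\ge0\mid\mu^TD=0\}$. Such a combination is strict when it uses a strict row. Each extreme ray has a generator with at most $N+1$ nonzero entries, which are minors of $D$ up to sign. This proves (i).

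A solvable linear program has an optimal solution whose size is polynomial in the dimension and in the size of a single row [18, Section 10.2]. For (ii), maximize a common slack $\delta\le1$ in the strict rows. For (iii), minimize the distance from $x$ to $\overline U$. □

## 3 Well-Posedness for Polyhedral Convex Problems

Both notions of well-posedness are governed by the set
$$\Lambda:=\{x\in M\mid x\preceq x'\text{ for some }x'\in\overline{\operatorname{Min}}\}.$$
Clearly $\operatorname{Min}\subset\overline{\operatorname{Min}}\subset\Lambda$.

**Proposition 1** (i) *Problem $(\mathrm P_\alpha)$ is generalized well-posed if and only if $\operatorname{Min}$ is closed.*

(ii) *The following statements are equivalent:*

- *$(\mathrm P_\alpha)$ is metrically well-posed;*
- *$(\mathrm P_\alpha)$ is weak metrically well-posed;*
- *$\Lambda=\overline{\operatorname{Min}}$;*
- *there is $c>0$ such that $d(x,\operatorname{Min})\le c\varepsilon$ for all $\varepsilon>0$ and $x\in S(\varepsilon)$.*

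*Proof* By compactness and continuity, every cluster point of a generalized minimizing sequence lies in $\Lambda$. Conversely, let $x\preceq x'$ and $\operatorname{Min}\ni x_i'\to x'$. Since $e\in\operatorname{int}K$, we have $F(x')\le^\alpha F(x'_i)+\varepsilon_ie$ for some $\varepsilon_i\to0$. Hence the constant sequence $x$ is generalized minimizing.

It follows that generalized well-posedness means $\Lambda=\operatorname{Min}$, and weak metric well-posedness means $\Lambda=\overline{\operatorname{Min}}$. A point below a solution is a solution, so $\Lambda=\operatorname{Min}$ exactly when $\operatorname{Min}$ is closed. This proves (i).

Put $D(\varepsilon):=\sup_{x\in S(\varepsilon)}d(x,\operatorname{Min})$. Weak metric well-posedness means that $D(\varepsilon)\to0$ as $\varepsilon\downarrow 0$. If $x_i\in S(\varepsilon_i)$, then $x_i\in L(x_i,\varepsilon_i)\subset S(2\varepsilon_i)$, so the two metric notions agree. The graph of $D$ is defined from linear inequalities by Boolean operations and quantifiers, and is therefore a finite union of cells. Thus $D$ is affine on some interval $(0,\varepsilon_0)$. As $D$ is bounded, it tends to zero if and only if $D(\varepsilon)\le c\varepsilon$ for some $c$ and all $\varepsilon>0$. □

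Part (i) is also contained in [24, Theorems 1 and 3]. For $q=1$ we write $F(x)=[f_1(x),f_2(x)]$. Then $\le^l$ compares $f_1$, $\le^u$ compares $f_2$, and $\le^s$ compares both.

**Theorem 1** *If $\alpha=l$, or if $q=1$ and $\alpha=u$, then every instance of $(\mathrm P_\alpha)$ is generalized well-posed.*

*Proof* In the second case $\operatorname{Min}=\operatorname{argmin}f_2$ is closed. For $\alpha=l$, describe the polyhedron $\{(x,y)\mid x\in M,\ y\in F(x)+K\}$ by inequalities $\langle c_i,y\rangle\ge\ell_i(x)$, $i=1,\dots,N$, with affine $\ell_i$. The functions
$$h_i(x):=\min\{\langle c_i,y\rangle\mid y\in F(x)+K\}$$
are convex and piecewise affine on $M$. Since $h_i\ge\ell_i$, we have
$$F(x)+K=\{y\mid\langle c_i,y\rangle\ge h_i(x),\ i=1,\dots,N\}.$$
Hence $x\preceq x'$ if and only if $h(x)\le h(x')$ componentwise. The Pareto minimal points of the polyhedron $h(M)+\mathbb R_+^N$ form a finite union of faces [1]. Their preimage under $h$ is $\operatorname{Min}$, which is therefore closed. □

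The next example shows that Theorem 1 does not extend to $\le^s$.

*Example 1* Let $M=[0,1]$, $e=1$, $\alpha=s$ and $F(x)=[x,\min\{2,3-2x\}]$. Then $\operatorname{Min}=\{0\}\cup(\frac12,1]$ and $\Lambda=[0,1]$. So $(\mathrm P_s)$ is not even metrically well-posed, although $(\mathrm P_l)$ and $(\mathrm P_u)$ are generalized well-posed.

*Remark 1* In Example 1, $S(\varepsilon)=[0,1]$ for every $\varepsilon>0$. These sets are compact, yet their intersection is not $\operatorname{Min}$. Thus Proposition 3(iii) of [24], and the criterion by the Kuratowski measure in its Theorem 5(ii), need an additional hypothesis. In the proof of that proposition, the solution used for comparison may depend on $\varepsilon$. We use neither statement.

We now prove the upper bounds. Here the dimensions and the cone are part of the input.

**Theorem 2** *For $\alpha\in\{u,s\}$, deciding generalized well-posedness is in $\Pi_3^{\rm P}$, and deciding metric well-posedness is in $\Pi_4^{\rm P}$. For $q=1$, both problems are in $\Pi_2^{\rm P}$.*

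*Proof* Every set below arises from the input by Boolean operations and a bounded number of projections and closures. By Lemma 1(i) it has polynomial height, and this remains true when some variables are fixed at rational values of polynomial size. By Lemma 1(ii), every quantifier below may be restricted to rational points of polynomial size.

For rational $x$ and $y$, the conditions $x\in M$, $y\in F(x)$ and $y\in F(x)\pm K$ are decided by linear programming. A failure of $x\preceq x'$ is witnessed by one point $y$, so $\preceq$ is in coNP. A point $x\in M$ is not minimal if and only if some $x'\in M$ satisfies $x'\preceq x$ and $x\not\preceq x'$. Hence membership in $\operatorname{Min}$ is in $\Pi_2^{\rm P}$.

By Lemma 1(iii), for rational $x$ we can compute a closed box $B_x$ centred at $x$, of exponentially small positive radius, such that
$$x\in\overline{\operatorname{Min}}\iff B_x\cap\operatorname{Min}\ne\emptyset.\tag{1}$$
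So membership in $\overline{\operatorname{Min}}$ is in $\Sigma_3^{\rm P}$. By Proposition 1, the failures of generalized and of metric well-posedness read, respectively,
$$\exists x\in M:\quad x\in\overline{\operatorname{Min}},\quad x\notin\operatorname{Min},\tag{2}$$
$$\exists x,x'\in M:\quad x\preceq x',\quad x'\in\overline{\operatorname{Min}},\quad x\notin\overline{\operatorname{Min}}.\tag{3}$$
These statements are in $\Sigma_3^{\rm P}$ and $\Sigma_4^{\rm P}$.

Now let $q=1$. By Theorem 1 we may assume $\alpha=s$. The values $f_1(x)$ and $f_2(x)$ are computable in polynomial time. So membership in $\operatorname{Min}$ is in coNP, and membership in $\overline{\operatorname{Min}}$ is in $\Sigma_2^{\rm P}$. It suffices to show that the latter is also in $\Pi_2^{\rm P}$, since (2) and (3) are then in $\Sigma_2^{\rm P}$.

For rational $x\in M$, the set $E:=f_1(B_x\cap\operatorname{Min})$ is a finite union of intervals whose endpoints have polynomial size. We can therefore compute $\delta>0$ such that no endpoint other than $f_1(x)$ lies within distance $\delta$ of $f_1(x)$. If $x\in\overline{\operatorname{Min}}$, then $f_1(x)\in\overline E$, so $E$ contains one of the three numbers $f_1(x)$, $f_1(x)\pm\delta$. The converse follows from (1).

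Finally, for rational $\tau$,
$$\tau\in E\iff\forall x''\in M\ \ \exists x'\in B_x\cap M:\quad f_1(x')=\tau\ \text{ and }\ x''\not\prec x'.$$
The forward implication is clear. For the converse, let $x^*$ minimize $f_2$ on the nonempty compact set $\{x'\in B_x\cap M\mid f_1(x')=\tau\}$. Any $x''\prec x^*$ would strictly dominate that whole set, so $x^*\in\operatorname{Min}$. The displayed condition is in $\Pi_2^{\rm P}$, and so is a disjunction of three such conditions. □

## 4 Links Between Well-Posedness and the Polynomial Hierarchy

Metric well-posedness says that *every* point of $\Lambda$ is approached along *some* segment on which *every* competitor is worse in *some* respect. We show that, for $q\ge2$, none of these four quantifiers can be removed unless the hierarchy collapses.

The first step is to read binary strings from real numbers. Let $T(\sigma):=\min\{3\sigma,3-3\sigma,1\}$ on $[0,1]$, and fix $m\ge1$. For $\sigma\in[0,1]$, let $r^\sigma:=(\sigma,T(\sigma),\dots,T^m(\sigma))$, indexed by $0,\dots,m$. We say that $\sigma$ has *code* $\bar j\in\{0,1\}^m$ if $r^\sigma_{i-1}\le\frac13$ whenever $\bar j_i=0$, and $r^\sigma_{i-1}\ge\frac23$ whenever $\bar j_i=1$.

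Let $Q_m$ be the polytope of all $(r,j)\in[0,1]^{m+1}\times[0,1]^m$ such that, for $i=1,\dots,m$,
$$j_i\le3r_{i-1}-r_i\le3j_i,\qquad1-j_i\le3-3r_{i-1}-r_i\le3(1-j_i).\tag{4}$$
Put $\lambda(r):=\sum_{i=1}^m9^{-i}r_i$ and $\kappa:=8m\,9^m$.

**Lemma 2** (i) *For each $\sigma$ there is $j$ with $(r^\sigma,j)\in Q_m$. If $\sigma$ has a code, we may take $j$ to be that code. If it has none, then $T(r_m^\sigma)=0$.*

(ii) *For $\bar j\in\{0,1\}^m$ and $\tau\in[0,1]$, there is exactly one $r$ with $(r,\bar j)\in Q_m$ and $r_m=\tau$. It equals $r^\sigma$ for some $\sigma$ with code $\bar j$.*

(iii) *Let $(r,j)\in Q_m$, $\sigma=r_0$ and $\Delta:=\lambda(r^\sigma)-\lambda(r)$. Then $|r_m-r_m^\sigma|\le\kappa\Delta$. If $\sigma$ has code $\bar j$, then also $\|j-\bar j\|_1\le\kappa\Delta$.*

*Proof* (i) Take $j_i=0$, $3r^\sigma_{i-1}-1$ or $1$ according as $r^\sigma_{i-1}$ lies in $[0,\frac13]$, $(\frac13,\frac23)$ or $[\frac23,1]$. Substitution verifies (4). In the middle case $r_i^\sigma=1$, and all later iterates vanish.

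(ii) For $\bar j_i=0$, condition (4) is equivalent to $r_{i-1}=r_i/3$. For $\bar j_i=1$, it is equivalent to $r_{i-1}=1-r_i/3$. Solve backwards from $r_m$.

(iii) By (4), $\delta_i:=T(r_{i-1})-r_i\ge0$. Since $T$ is 3-Lipschitz, induction gives
$$|r_i-r_i^\sigma|\le\sum_{k\le i}3^{i-k}\delta_k,\qquad r_i^\sigma-r_i\ge\delta_i-\sum_{k<i}3^{i-k}\delta_k.$$
Multiplying the second inequality by $9^{-i}$ and summing yields $\Delta\ge\frac12\sum_k9^{-k}\delta_k$. The first inequality then gives $|r_i-r_i^\sigma|\le2\cdot9^m\Delta$ for all $i$.

If $\bar j_i=0$, then $3r^\sigma_{i-1}-r_i^\sigma=0$, and so $j_i\le3r_{i-1}-r_i\le8\cdot9^m\Delta$. The case $\bar j_i=1$ is symmetric. □

Consider the polytope
$$R_m:=\{((r_0,\lambda(r)),j)\mid(r,j)\in Q_m,\ r_m=0\}\subset\mathbb R^2\times[0,1]^m.$$
By Lemma 2(ii) and (iii), each binary $v$ determines a point $a(v)\in\mathbb R^2$ such that
$$(a,v)\in R_m\iff a=a(v),\qquad\qquad(a(v),v')\in R_m\iff v'=v.\tag{5}$$
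In particular, the points $a(v)$ are distinct.

Next, we introduce a class of problems in which quantified formulas are easy to express.

**Definition 2** A *star system* consists of Boolean circuits computing numbers
$$g_j^0(v),\ g_j^1(v,w)\in\{-1,0,1,2\},\qquad v,w\in\{0,1\}^k,\quad j\in\{0,1\}^m.$$
Its feasible set $Z$ consists of the triples $(v,w,t)$ with $t\in[0,1]$, where for each $v$ all triples $(v,w,0)$ are identified. Thus $Z$ is a disjoint union of stars, with *centres* $v$ and *rays* $(v,w)$. Points of $Z$ are compared componentwise by the *criteria*
$$g_j(v,w,t):=(1-t)g_j^0(v)+t\,g_j^1(v,w).$$

In the next two proofs we replace each value $g$ by $(g+1)/4$. This does not change the order, and the values then have two binary digits and lie in $[0,1]$.

**Lemma 3** *From a star system one can compute in polynomial time a number $L\ge1$ and a bounded linear system in variables $(v,t,\omega,j,g)$ and auxiliary variables, with the following properties. For all $v\in[0,1]^k$, $t\in[0,1]$, $\omega\in[0,t]^k$ and $j\in[0,1]^m$, some value of $g$ is feasible. Every feasible $g$ lies in $[0,1]$ and satisfies*
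$$|g-g_{\bar j}(\bar v,\bar w,t)|\le L\big(\|v-\bar v\|_1+\|\omega-t\bar w\|_1+\|j-\bar j\|_1\big)\tag{6}$$
*for all binary $\bar v,\bar w,\bar j$.*

*Proof* We may assume that the circuits consist of $G$ NAND gates in total. Represent the wires by variables in $[0,\tau]$, where $\tau=1-t$ in the circuit for $g^0$ and $\tau=t$ in the circuit for $g^1$. The wire of the input $w_i$ is $\omega_i$. The wire $\beta$ of an input $\gamma\in\{v_i,j_i\}$ is constrained by
$$\max\{0,\gamma+\tau-1\}\le\beta\le\min\{\gamma,\tau\}.$$
The output $\beta$ of a gate with inputs $\beta',\beta''$ is constrained by
$$\max\{\tau-\beta',\tau-\beta''\}\le\beta\le\min\{\tau,2\tau-\beta'-\beta''\}.$$
All these intervals are nonempty. Let $g$ be the sum, over the two circuits, of their output wires with weights $\frac12$ and $\frac14$.

Compare each wire with $\tau$ times its Boolean value at $(\bar v,\bar w,\bar j)$. At the inputs, the error is at most the bracket in (6). The error at the output of a gate is at most the sum of its input errors. Hence $L=2^{G+1}$ suffices. □

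The following proposition is the main construction.

**Proposition 2** *Fix a rational polyhedral pointed solid cone $K\subset\mathbb R^q$ with $q\ge2$. From a star system one can compute in polynomial time an instance with $n=5$ and values in a fixed plane, such that $M$ contains a homeomorphic copy of $Z$. For $\alpha\in\{u,s\}$, the preorder $\preceq$ on this copy is that of the star system. The sets $\operatorname{Min}$ and $\Lambda$ lie in $Z$ and coincide with those of the star system.*

*Proof* Choose a rational plane through $e$. Its intersection with $K$ is a rational linear image of $\mathbb R^2_+$. Subsets of the plane compare in the same way under this intersection as under $K$. So we may assume $K=\mathbb R_+^2$.

*Step 1: the feasible set.* A *lift* of $x=(a,t,a')\in\mathbb R^2\times[0,1]\times\mathbb R^2$ is a pair $(v,\omega)$ with
$$(a,v)\in R_k,\qquad(a',\omega)\in tR_k.$$
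These conditions are linear, since $tR_k$ is described by multiplying all constant terms in the description of $R_k$ by $t$. Let $M$ be the set of points having a lift. Embed $Z$ in $M$ by $(v,w,t)\mapsto(a(v),t,t\,a(w))$, and put
$$\pi(v,t,\omega):=\sum_i\min\{v_i,1-v_i\}+\sum_i\min\{\omega_i,t-\omega_i\}.$$
By (5), a point $(v,w,t)$ of $Z$ has the unique lift $(v,tw)$, at which $\pi=0$. Also by (5), every lift of a point outside $Z$ has $\pi>0$.

*Step 2: the objective map.* Let $\theta:=1/(\kappa(L+3))$. For $x\in M$ and $\sigma\in[0,1]$, define
$$\Psi_x(\sigma):=\max\big\{1-\sigma+\lambda(r)+\theta\min\{T(r_m),g\}+\pi(v,t,\omega)\big\}.\tag{7}$$
The maximum is over all lifts $(v,\omega)$ of $x$, all $(r,j)\in Q_m$ with $r_0=\sigma$, and all $g$ feasible in Lemma 3. The objective is concave, and one auxiliary variable for each minimum turns (7) into a linear program of polynomial size. Hence $\Psi$ is nonnegative, concave and continuous in $(x,\sigma)$, and
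$$F(x):=\{(y_1,y_2)\mid0\le y_1\le1,\ 0\le y_2\le\Psi_x(y_1)\}$$
defines an instance.

By (4), $r_i\le3^i\sigma$, and so $\lambda(r)+\theta T(r_m)\le\sigma$. It follows that $\Psi_x(\sigma)\le\Psi_x(0)$. Being concave, $\Psi_x$ is nonincreasing. Consequently $F(x)+K=K$ and $(F(x)-K)\cap K=F(x)$. For both $\alpha=u$ and $\alpha=s$ we obtain
$$x\preceq x'\iff\Psi_x\le\Psi_{x'}.\tag{8}$$

*Step 3: points of $Z$.* We claim that, for $x\in Z$,
$$\Psi_x(\sigma)=1-\sigma+\lambda(r^\sigma)+\begin{cases}\theta\min\{T(r^\sigma_m),g_{\bar j}(x)\}&\text{if $\sigma$ has code $\bar j$},\\0&\text{if $\sigma$ has no code}.\end{cases}\tag{9}$$
This value is attained, by Lemma 2(i) and (6). Any other feasible $(r,j)$ loses $\Delta$ in the term $\lambda(r)$. By Lemma 2(iii) and (6), it gains at most $\theta(3+L)\kappa\Delta=\Delta$ in the next term. This proves (9).

By Lemma 2(ii), each $\bar j$ is the code of some $\sigma$ with $r_m^\sigma=\frac12$, and then $T(r_m^\sigma)=1$. Therefore (8) and (9) show that $\preceq$ is the componentwise order of the criteria on $Z$.

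*Step 4: points outside $Z$.* Let $x\in M\setminus Z$, and take a lift $(v,\omega)$ with penalty $\pi>0$. Rounding gives $\bar x=(\bar v,\bar w,t)\in Z$ with $\|v-\bar v\|_1+\|\omega-t\bar w\|_1=\pi$. Use this lift and the pair from Lemma 2(i) in (7). By (6) and (9),
$$\Psi_x\ge\Psi_{\bar x}+(1-\theta L)\pi,\qquad\text{where }(1-\theta L)\pi>0.$$
If $x\preceq x'$, then by continuity $\bar x$ strictly dominates all points near $x'$, so $x'\notin\overline{\operatorname{Min}}$. Thus $x\notin\Lambda$, and $\operatorname{Min}\subset\Lambda\subset Z$. Moreover, every point dominated by $x$ is strictly dominated by $\bar x\in Z$. Hence $\operatorname{Min}$, and with it $\Lambda$, can be computed within $Z$. □

We use two conventions for star systems.

- Repeating a criterion, a ray or a whole star affects neither condition in Proposition 1. So the index sets below can be padded to cubes.
- An *isolated point* with value $g^0$ stands for a star with $g_j^1=g_j^0+1$ for all rays and criteria. Its other points are worse than its centre in every criterion, and can be ignored as in Step 4.

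The symbol $[\,\cdot\,]$ equals 1 if the enclosed statement is true and 0 otherwise.

**Theorem 3** *Let $\alpha\in\{u,s\}$, and fix a rational polyhedral pointed solid cone in $\mathbb R^q$ with $q\ge2$. Deciding generalized well-posedness of $(\mathrm P_\alpha)$ is $\Pi_3^{\rm P}$-complete, even for $n=5$.*

*Proof* By Theorem 2, only hardness remains. Consider a sentence $\forall\xi\,\exists\eta\,\forall\zeta\ \varphi(\xi,\eta,\zeta)$. Form a star system with one criterion labelled $0$, a criterion $A_{\xi'}$ for every $\xi'$, and a criterion $C_\zeta$ for every $\zeta$. It has one centre $o$, at which all criteria vanish, and the following points.

| Point | $0$ | $A_{\xi'}$ | $C_\zeta$ |
|---|---|---|---|
| ray $\xi$ from $o$, at parameter $t$ | $t$ | $-t\,[\xi'=\xi]$ | $0$ |
| isolated point $(\xi,\eta)$ | $0$ | $-[\xi'=\xi]$ | $1-\varphi(\xi,\eta,\zeta)$ |
| isolated point $c$ | $-1$ | $0$ | $0$ |

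Since $c\prec o$, the centre $o$ is not minimal. Take a point of ray $\xi$ with $t>0$. By criterion $A_\xi$, a point below it is either some $(\xi,\eta)$ or a point of the same ray with parameter $t'\ge t$. In the second case, criterion $0$ forces $t'=t$. The point $(\xi,\eta)$ lies below it exactly when $\varphi(\xi,\eta,\zeta)=1$ for all $\zeta$, and the domination is then strict by criterion $0$.

If the sentence is true, no point of a ray is minimal, so $\operatorname{Min}$ is finite and closed. If it is false, some ray is minimal for all $t>0$, so $o\in\overline{\operatorname{Min}}\setminus\operatorname{Min}$. Propositions 1 and 2 complete the proof. □

**Corollary 1** *Under the assumptions of Theorem 3, deciding whether a given rational point is a solution is $\Pi_2^{\rm P}$-complete. Deciding whether it is a limit of solutions is $\Sigma_3^{\rm P}$-complete.*

*Proof* The upper bounds were obtained in the proof of Theorem 2. In the preceding construction, the endpoint of ray $\xi$ is minimal if and only if $\forall\eta\,\exists\zeta\ \neg\varphi(\xi,\eta,\zeta)$. Also, $o\in\overline{\operatorname{Min}}$ if and only if the sentence is false. The coordinates of these points are computable in polynomial time by Lemma 2(ii). □

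**Theorem 4** *Let $\alpha\in\{u,s\}$, and fix a rational polyhedral pointed solid cone in $\mathbb R^q$ with $q\ge2$. Deciding metric well-posedness of $(\mathrm P_\alpha)$ is $\Pi_4^{\rm P}$-complete, even for $n=5$. The same holds for deciding whether the linear error bound of Proposition 1(ii) exists.*

*Proof* Again only hardness remains. Consider a sentence $\forall\xi\,\exists\eta\,\forall\zeta\,\exists\chi\ \varphi(\xi,\eta,\zeta,\chi)$. Take a centre $o_\xi$ for every $\xi$, one further centre $o$, and an isolated point $c$. All criteria vanish at $o$ and at every $o_\xi$. The remaining values are as follows.

| Point | $0$ | $A_{\xi'\eta'}$ | $B_{\xi'\eta'\zeta'}$ | $C_\chi$ |
|---|---|---|---|---|
| ray $(\xi,\eta)$ from $o_\xi$ | $t$ | $-t\,[\xi'\eta'=\xi\eta]$ | $0$ | $0$ |
| ray $(\xi,\eta,\zeta)$ from $o$ | $t$ | $-t\,[\xi'\eta'=\xi\eta]$ | $-t\,[\xi'\eta'\zeta'=\xi\eta\zeta]$ | $t\,\varphi(\xi,\eta,\zeta,\chi)$ |
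| isolated point $c$ | $-1$ | $0$ | $0$ | $0$ |

The point $c$ is minimal and strictly dominates $o$ and every $o_\xi$. Take a point with $t>0$ on a ray whose label begins with $(\xi,\eta)$. By the criteria $A_{\xi\eta}$ and $0$, any point below it lies on a ray whose label also begins with $(\xi,\eta)$, and has the same parameter $t$.

The criteria $B$ now show that each ray from $o$ is minimal for all $t>0$. A point of ray $(\xi,\eta)$ is dominated by the corresponding point of ray $(\xi,\eta,\zeta)$ exactly when $\varphi(\xi,\eta,\zeta,\chi)=0$ for all $\chi$. The domination is then strict by $B_{\xi\eta\zeta}$. Hence
$$\overline{\operatorname{Min}}=\operatorname{Min}\cup\{o\}\cup\{o_\xi\mid\exists\eta\,\forall\zeta\,\exists\chi\ \varphi(\xi,\eta,\zeta,\chi)\}.$$

A point below a solution is a solution. The points below the zero vector are $c$, $o$ and all the $o_\xi$. Therefore
$$\Lambda=\operatorname{Min}\cup\{o\}\cup\{o_\xi\mid\xi\text{ arbitrary}\}.$$
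Thus $\Lambda=\overline{\operatorname{Min}}$ if and only if the sentence is true. Apply Propositions 1 and 2. □

*Remark 2* The two notions of well-posedness are separated in [24, Example 1] by a discontinuous map with noncompact values. Every true sentence in the last proof separates them by a polyhedral convex map, since $o\in\overline{\operatorname{Min}}\setminus\operatorname{Min}$. Theorems 3 and 4 say more. Unless $\Pi_3^{\rm P}=\Pi_4^{\rm P}$, no polynomial-time reformulation turns the test for metric well-posedness into a test for generalized well-posedness of another instance.

It remains to treat intervals. The proof places Example 1 in exponentially many positions, and each copy can be repaired by a satisfying assignment.

**Theorem 5** *For $q=1$, deciding generalized well-posedness and deciding metric well-posedness of $(\mathrm P_s)$ are both $\Pi_2^{\rm P}$-complete, even for $n=3$.*

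*Proof* Consider $\forall\xi\,\exists\eta\ \varphi(\xi,\eta)$, where $\xi,\eta\in\{0,1\}^N$ and $\varphi$ is a conjunction of $N_0$ clauses. By Theorem 2 and Proposition 1, it suffices to construct an instance that is generalized well-posed if the sentence is true, and not metrically well-posed if it is false.

For $v=(\xi,\eta)\in[0,1]^{2N}$, evaluate each literal $\ell$ as $v_i$ or $1-v_i$. For $t\in[0,1]$, put
$$\nu(v):=\sum_{\text{clauses}}\ \min_{\ell\text{ in the clause}}(1-\ell(v)),\qquad\pi(v):=\sum_i\min\{v_i,1-v_i\},$$
$$\rho(v,t):=t+\sum_{i=1}^N2^{i-1}\xi_i,\qquad h(v,t):=\min\{t,1-t,\nu(v)\}+(2^N+N_0)\pi(v).$$
At binary $v$, the function $\nu$ counts the violated clauses. With $\Gamma:=2^{N+1}$, define for $x=(a,t)\in\mathbb R^2\times[0,1]$
$$F(x):=\{y\mid\rho(v,t)\le y\le\Gamma-\rho(v,t)+h(v,t)\text{ for some $v$ with }(a,v)\in R_{2N}\}.$$
Since $\rho$ is affine and $h$ is concave, this is an instance of polynomial size. For every $x=(a,t)\in M$ there is $v$ such that
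$$f_1(x)=\rho(v,t)\in[0,2^N],\qquad f_1(x)+f_2(x)\ge\Gamma+h(v,t)\ge\Gamma.\tag{10}$$
If $a=a(v)$ with binary $v$, then (5) gives $f_1(x)=\rho(v,t)$ and $f_1(x)+f_2(x)=\Gamma+h(v,t)$.

Suppose the sentence is true. Every number in $[0,2^N]$ is then $f_1(x)$ for some $x$ with $f_1(x)+f_2(x)=\Gamma$. By (10), $\operatorname{Min}=\{x\in M\mid f_1(x)+f_2(x)=\Gamma\}$, which is closed.

Suppose instead that no $\eta$ satisfies $\varphi(\xi^0,\eta)$, and put $\tau_0:=\sum_i2^{i-1}\xi_i^0$. We claim that
$$\rho(v,t)=\tau_0+\tau,\ \ \tau\in[0,1]\quad\Longrightarrow\quad h(v,t)\ge\min\{\tau,1-\tau\}.\tag{11}$$
Round $v$ to a nearest binary point $\bar v=(\bar\xi,\bar\eta)$, so that $|\rho(v,t)-\rho(\bar v,t)|\le2^N\pi(v)$.

- If $\bar\xi=\xi^0$, then $|t-\tau|\le2^N\pi(v)$ and $\nu(v)\ge1-N_0\pi(v)$.
- If $\bar\xi\ne\xi^0$, then $\rho(\bar v,t)\notin(\tau_0,\tau_0+1)$, so $\min\{\tau,1-\tau\}\le2^N\pi(v)$.

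In both cases (11) follows. Combining (10) and (11), we get
$$f_2(x)\ge\Gamma-\tau_0+\min\{0,\,1-2(f_1(x)-\tau_0)\}\quad\text{whenever }f_1(x)\le\tau_0+1.\tag{12}$$

Fix a binary $\eta$ and let $x(t):=(a(\xi^0,\eta),t)$. Then $f_1(x(t))=\tau_0+t$, and equality holds in (12) at $x(t)$. Hence $x(t)$ is minimal for $t>\frac12$, and so $x(\frac12)\in\overline{\operatorname{Min}}$. Since $x(\frac14)\preceq x(\frac12)$, we have $x(\frac14)\in\Lambda$. However, (12) shows that $x(0)$ strictly dominates every point near $x(\frac14)$. Thus $\Lambda\ne\overline{\operatorname{Min}}$, and the instance is not metrically well-posed. □

*Remark 3* The lower bounds in Theorems 3–5 use a growing number of auxiliary variables. For graphs given by inequalities in $(x,y)$ alone, Theorems 1 and 2 still apply, but we do not determine the exact complexity. We also do not claim that five and three are the smallest possible numbers of decision variables.
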